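# Repeated Games and Mistake Bounds: Replacing ln n in the Weighted Majority Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund and Schapire showed that, in a repeated game with $n$ rows, a learner can keep its loss below $a_\beta L+c_\beta\ln n$, where $L$ is the loss of the best row. We show that $\ln n$ can be replaced by ten times a mistake bound. In a game with zero-one losses, any algorithm that loses at most $D$ when some row is perfect can be converted into one that always loses at most $a_\beta L+10c_\beta D$. The coefficients $a_\beta$ and $c_\beta$ are unchanged, and neither the number of rows nor the number of rounds appears. The result extends to finite matrices with entries in $[0,1]$ that are known to the learner.

Tuning $\beta$ gives regret $O(\sqrt{DL}+D)$. This removes the logarithmic factor of earlier general conversions, and for $D\ge1$ it needs no knowledge of $D$ or $L$. We then derive bounds of optimal order in terms of $L$ for on-line prediction with any number of labels and with partial hypotheses. The conversion is explicit, but it is not computationally efficient.

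## 1 INTRODUCTION

This paper is about the relation between two ways of judging a player in a repeated game. A *mistake bound* limits the player's loss under the promise that some strategy never loses. A *regret bound* needs no promise, and limits the amount by which the player's loss exceeds that of the best strategy. We show that the first kind of bound implies the second, at the cost of only a constant factor.

Our starting point is the main theorem of Freund and Schapire [11], which measures the difficulty of a game by the logarithm of its number of rows. This logarithm is itself a mistake bound, namely that of the player who picks uniformly among the rows that have not yet lost. Many games have a much smaller mistake bound, and we prove that any mistake bound can take the place of this one. For binary classification, a result of this order is known [1, 10]. Our conversion works for every zero-one game, and for randomized as well as deterministic algorithms.

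Section 2 reviews repeated play, describes the conversion, and gives the main theorem and its consequences for games. Section 3 applies the theorem to on-line prediction and gives a matching lower bound. The main theorem is proved in the appendix.

## 2 REPEATED GAMES

### 2.1 THE MODEL

A game is a matrix $\mathbf M$ of losses in $[0,1]$. A mixed strategy is a finitely supported distribution $\mathbf P$ over rows or $\mathbf Q$ over columns, and $\mathbf M(\mathbf P,\mathbf Q)$ denotes the expected loss. On round $t$ the learner chooses $\mathbf P_t$, and the environment replies with $\mathbf Q_t$. After $T$ rounds, the losses of the learner and of row $i$ are

$$\hat L=\sum_{t=1}^T\mathbf M(\mathbf P_t,\mathbf Q_t),\qquad L_i=\sum_{t=1}^T\mathbf M(i,\mathbf Q_t).$$

Freund and Schapire study an algorithm called LW, which is based on the weighted majority algorithm of Littlestone and Warmuth [15]. Their Theorem 1 says that, with $n$ rows and parameter $\beta\in(0,1)$, it achieves

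$$\hat L\le a_\beta\min_iL_i+c_\beta\ln n,\qquad a_\beta=\frac{\ln(1/\beta)}{1-\beta},\quad c_\beta=\frac1{1-\beta}.\tag{1}$$

The minimum over rows equals the minimum over mixed strategies. If LW is started with positive weights $w_i$ of sum at most one, then $\hat L\le a_\beta L_i+c_\beta\ln(1/w_i)$ for every $i$ [12, Theorem 2]. We will also use the elementary estimate

$$a_\beta\le1+\frac{1-\beta}{2\beta}\le\frac1\beta.\tag{2}$$

Except in Section 2.5, we consider *zero-one games*, whose entries are all 0 or 1. These may have infinitely many rows and columns. After each round the learner is told $\mathbf Q_t$ and can evaluate any strategy on the columns that $\mathbf Q_t$ uses. A learner who knows $\mathbf M$ but sees only the losses $\mathbf M(i,\mathbf Q_t)$ can substitute any mixed strategy that produces the same losses.

### 2.2 MISTAKE BOUNDS

A *base learner* is a function $A$ from finite lists of columns to mixed strategies over rows. A randomized algorithm is represented by the distribution of its next move. A list $j_1,\dots,j_m$ is *consistent* with row $i$ if $\mathbf M(i,j_r)=0$ for all $r$. The *mistake bound of $A$ for row $i$* is

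$$D_i(A)=\sup\ \sum_{r=1}^m\mathbf M\big(A(j_1,\dots,j_{r-1}),\,j_r\big),$$

where the supremum is over all lists consistent with $i$. Nothing is assumed about the behavior of $A$ on other lists.

For a finite game, let

$$D(\mathbf M)=\min_A\max_iD_i(A).$$

The minimum exists because the base learners form a compact product of simplices, on which each $D_i$ is lower semicontinuous.

We always have $D(\mathbf M)\le\ln n$. To see this, let $A$ play uniformly on the consistent rows. When their number drops from $k$ to $k'\ge1$, its loss is $1-k'/k\le\ln(k/k')$, and these bounds telescope.

The gap can be arbitrarily large. For example, let the rows be the points of $F^d$ for a finite field $F$, let the columns be linear equations, and charge a loss of 1 for violating an equation. Let $A$ play any solution of the equations seen so far. Each mistake lowers the dimension of the solution set, so $D(\mathbf M)\le d$, whereas $\ln n=d\ln|F|$.

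### 2.3 THE CONVERSION ALGORITHM

Suppose first that the environment plays pure columns $j_t$. The familiar way to make $A$ tolerate errors is to keep a weighted pool of copies of $A$, each of which is shown a different subsequence of the columns. Consider a copy that is shown a random fraction $q$ of the rounds on which row $i$ has loss zero. Its expected loss over all of those rounds is at most $D_i(A)/q$. However, copies with large $q$ have small weight, and the price of finding one is a logarithmic factor.

We therefore look for a rough copy first. Each rough copy then acts as a *helper* to its own inner pool, which looks for a more accurate copy. A good helper allows the inner pool to learn at a higher rate, so the costs of successive levels decrease geometrically.

The difficulty is that a copy is only known to be good on the rounds where row $i$ has loss zero. On the remaining rounds, two good copies may have entirely different losses. Two devices deal with this. A pool follows its helper with a small probability, and it lowers the *importance* of rounds on which the helper loses.

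Figure 1 gives the resulting recursive procedure. In it, $\sigma$ is a constant shared by all levels, with $0<\sigma\le\eta^2$.

---

**Procedure NEST($\eta$)**, for $0<\eta<1$.

Set

$$\lambda=\ln\frac1{1-\eta},\qquad q=\begin{cases}8\eta^2&\text{if }\eta<1/8\\ \eta+\sigma(1-\eta)&\text{otherwise,}\end{cases}\qquad \mu=\frac1\lambda\ln\frac{1-\sigma}{1-q}.$$

Keep a pool of members. Each member has a weight, a list of columns and, if $\eta<1/8$, its own inner copy of NEST($8\eta$). Start with one member, of weight 1 and with an empty list.

On each round:

1. Receive a helper strategy $\mathbf H$.
2. For each member, let $\mathbf E$ be the output of $A$ on its list. Give $\mathbf E$ as helper strategy to its inner copy and get back $\mathbf G'$. Set $\mathbf Z=\mu\mathbf E+(1-\mu)\mathbf G'$. If there is no inner copy, set $\mathbf Z=\mathbf E$.
3. Let $\bar{\mathbf Z}$ be the weighted average of the members' strategies $\mathbf Z$. Output
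$$\mathbf G=\frac\eta\lambda\bar{\mathbf Z}+\Big(1-\frac\eta\lambda\Big)\mathbf H.$$
4. Receive a column $j$ and an importance $\omega\in(0,1]$. Set $h=\mathbf M(\mathbf H,j)$ and $\omega'=\omega(1-\eta h)$.
5. For each member, with $e=\mathbf M(\mathbf E,j)$ and $z=\mathbf M(\mathbf Z,j)$:
   - Pass $j$ and $\omega'$ to its inner copy, if any.
   - Multiply its weight by $1-\eta\omega(z-h)$.
   - Split it into two members, each inheriting the state of the inner copy. The first appends $j$ to its list and takes a fraction $\pi=\omega'\big(q(1-e)+\sigma e\big)$ of the weight. The second keeps the old list and takes the rest.

**Figure 1:** One level of the conversion.

---

If $\eta<1/8$ then $\sigma<q<\eta$, so $0<\mu<1$. Otherwise $\mu=1$. Since also $\eta\le\lambda$, every strategy in the figure is a convex combination. All weights remain positive.

The full algorithm, which we call NW (for "nested weights"), has a parameter $\beta$. It runs NEST($\eta$) with

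$$\eta=\tfrac67(1-\beta),\qquad\sigma=\eta^2/16.$$

This outermost level has no helper. It plays $\bar{\mathbf Z}$, and it updates with $h=0$ and $\omega=1$.

Against mixed strategies, NW plays the expectation of what it would have played had the earlier columns $j_s$ been drawn independently from the $\mathbf Q_s$. This is a finite average, so NW is deterministic.

### 2.4 THE LOSS BOUND

Our main result is as follows.

**Theorem 1** *Let $\mathbf M$ be a zero-one game, let $A$ be any base learner, and let $\beta\in(0,1)$. For every sequence $\mathbf Q_1,\dots,\mathbf Q_T$ and every row $i$, the strategies played by NW satisfy*

$$\sum_{t=1}^T\mathbf M(\mathbf P_t,\mathbf Q_t)\le a_\beta\sum_{t=1}^T\mathbf M(i,\mathbf Q_t)+10\,c_\beta\,D_i(A).$$

**Proof:** See the appendix. ∎

The algorithm is not told any of the numbers $D_i(A)$, and these may differ from row to row. When upper bounds are available, $\beta$ can be tuned as in [12].

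**Corollary 2** *Let $D,L>0$, and run NW with $\beta=1/(1+\sqrt{20D/L})$. Then every row with $D_i(A)\le D$ and $L_i\le L$ satisfies*

$$\hat L\le L_i+\sqrt{20DL}+10D.$$

**Proof:** Put $x=(1-\beta)/\beta=\sqrt{20D/L}$. Then $c_\beta=1+1/x$, and $a_\beta\le1+x/2$ by Eq. (2). Theorem 1 gives $\hat L-L_i\le xL/2+10D/x+10D$, which is the claim. ∎

In particular, one may always take $L=T$.

Conversions that use a pool of copies go back to Littlestone and Warmuth [15] and to Cesa-Bianchi, Freund, Helmbold and Warmuth [5]. For classes of Littlestone dimension $d$, the method gives regret $O(\sqrt{dT\ln T})$. This was shown for two labels by Ben-David, Pál and Shalev-Shwartz [4], and for arbitrary label sets by Hanneke et al. [13], whose copies are fed subsequences as ours are.

For two labels, Alon et al. [1] removed the logarithm by a nonconstructive argument that chains random covers of increasing accuracy. Filmus et al. [10] deduced the bound $O(\sqrt{dL}+d)$ in that case. Recently, Ashkezari and Ben-David [3] treated the optimal regret over $T$ rounds for arbitrary label sets. We do not claim as new the order of the bound for ordinary binary classes, or its order in terms of $T$ for multiclass prediction. To our knowledge, Theorem 1 is the first conversion without a logarithmic factor that applies to all zero-one games. It also has no dependence on $T$, and it comes with a direct algorithm and a small explicit constant.

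Several ingredients of NW are borrowed. The use of many accuracies at once is suggested by [1]. Nested weighted averages were used for chaining by Cesa-Bianchi et al. [6]. The linear weight update is that of Cesa-Bianchi, Mansour and Stoltz [7], and measuring losses against a reference strategy in such an update is an idea of Even-Dar et al. [9]. What we add is the recursion on importances and the rule for splitting weights.

### 2.5 LOSSES BETWEEN ZERO AND ONE

Now let $\mathbf M$ be a finite matrix with entries in $[0,1]$. Say that a zero-one matrix $\mathbf B$ with the same rows *generates* $\mathbf M$ if every column of $\mathbf M$ is a convex combination of columns of $\mathbf B$. The matrix with all $2^n$ possible columns always does so. Define $D(\mathbf M)$ to be the least value of $D(\mathbf B)$ over such matrices. Then $D(\mathbf M)\le\ln n$.

This agrees with the earlier definition when $\mathbf M$ is zero-one. In that case $\mathbf B$ must contain every column of $\mathbf M$, and extra columns cannot lower the mistake bound.

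**Corollary 3** *For every finite matrix $\mathbf M$ with $n$ rows and entries in $[0,1]$, and every $\beta\in(0,1)$, a learner who knows $\mathbf M$ can guarantee*

$$\sum_{t=1}^T\mathbf M(\mathbf P_t,\mathbf Q_t)\le a_\beta\min_{\mathbf P}\sum_{t=1}^T\mathbf M(\mathbf P,\mathbf Q_t)+c_\beta\min\{\ln n,\ 10D(\mathbf M)\}.$$

**Proof:** If $\ln n$ is the smaller term, use LW. Otherwise take a minimizing $\mathbf B$ and an optimal base learner for it. Write each observed loss vector as $\mathbf B(\cdot,\mathbf Q'_t)$ for some mixed strategy $\mathbf Q'_t$, and run NW on $\mathbf B$ against the $\mathbf Q'_t$. Every row strategy has the same loss in the two games, so Theorem 1 applies. ∎

For a finite zero-one game, any guarantee of the form $\hat L\le a\min_iL_i+b$ is in particular a mistake bound, so $b\ge D(\mathbf M)$. Thus, for $\beta\le1/2$, the additive term in Corollary 3 is within a factor of 20 of the best possible for each such game. In Section 3.1 we will see that, in general, the factor $c_\beta$ is also needed as $\beta$ tends to 1.

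### 2.6 PLAYING WITHOUT PARAMETERS

We return to zero-one games. The best choice of $\beta$ depends on both $L_i$ and $D_i(A)$. One algorithm can adapt to both, for all rows at once, without reintroducing a logarithm.

**Theorem 4** *For every zero-one game and base learner $A$, there is an algorithm with no parameters such that, for all $T$, all rows $i$ and all $D\ge\max\{1,D_i(A)\}$,*

$$\hat L\le L_i+52\sqrt{D(L_i+1)}+52^2D.$$

**Proof:** Divide play into epochs $r=1,2,\dots$. Epoch $r$ ends once the learner's loss within it reaches $4^r-1$, so that loss never exceeds $4^r$. In epoch $r$, start fresh copies $m=0,\dots,r-1$ of NW with parameters $\beta_m=1-2^{m-r}$. Combine them by LW with parameter $\beta_0$ and initial weights $2^{-m-1}$.

Let $X$, $X_m$ and $Y$ be the losses so far in this epoch of the learner, of copy $m$ and of row $i$. The bound for LW, Theorem 1 and Eq. (2) give

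$$\beta_0X\le X_m+2^r(m+1),\qquad\beta_mX_m\le Y+10D\,2^{r-m}.$$

Since $X\le4^r$ and $1-\beta_0\beta_m\le2^{-r}+2^{m-r}$, it follows that

$$X-Y\le2^r\big(2^m+m+2+10D\,2^{-m}\big)\le2^r\big(3\cdot2^m+10D\,2^{-m}\big).$$

Choose $m$ with $\sqrt D\le2^m<2\sqrt D$. If $m<r$, the right side is at most $13\cdot2^r\sqrt D$. If $m\ge r$, the same bound on $X-Y$ holds because $X\le4^r\le2\cdot2^r\sqrt D$.

If round $T$ lies in epoch $R$, then $\hat L+1\ge4^{R-1}$. Summing over epochs gives

$$\hat L-L_i\le13\cdot2^{R+1}\sqrt D\le52\sqrt{D(\hat L+1)}.$$

This implies $\sqrt{\hat L+1}\le\sqrt{L_i+1}+52\sqrt D$. Substituting back proves the theorem. ∎

## 3 ON-LINE PREDICTION

In on-line prediction, the learner sees an instance $x_t\in X$, makes a randomized guess at its label, and is then told the label $y_t\in Y$. We allow $Y$ to be infinite. We also allow hypotheses to be *partial* functions, and we charge a hypothesis with a mistake wherever it is undefined.

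This is a zero-one game. The rows are the partial functions $f$ from $X$ to $Y$, the columns are the pairs $(x,y)$, and the loss is 0 exactly when $f(x)=y$. The learner draws $f$ from $\mathbf P_t$ and predicts $f(x_t)$, so $\hat L$ is its expected number of mistakes. Our base learners output total functions, and NW only mixes their outputs, so the prediction is always defined.

### 3.1 MANY LABELS AND PARTIAL HYPOTHESES

Consider a complete binary tree in which each internal node carries an instance and its two outgoing edges carry distinct labels. A class $\mathcal H$ *shatters* the tree if every path from the root to a leaf agrees with some hypothesis in $\mathcal H$. The *Littlestone dimension* of $\mathcal H$ is the greatest depth of a shattered tree [14, 8, 2]. Let $L^*$ be the number of mistakes of the best hypothesis in $\mathcal H$.

**Theorem 5** *Let $\mathcal H$ be a class of partial or total hypotheses, with any label set, of Littlestone dimension $d$, where $1\le d<\infty$.*

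*(a) There is a learner whose expected number of mistakes on every sequence is at most $L^*+O(\sqrt{dL^*}+d)$, with a universal constant. If it is known that $L^*\le L$, where $L>0$, then the bound $L^*+\sqrt{20dL}+10d$ is achievable.*

*(b) For every learner and every $L\ge0$, there is a sequence with $L^*\le L$ on which the expected number of mistakes is at least $L^*+\sqrt{d(L+d)/24}$.*

**Proof:** For (a), take $A$ to be Littlestone's standard optimal algorithm. Given an instance, at most one label can leave the dimension of the consistent hypotheses unchanged, since two such labels would yield a deeper shattered tree. The algorithm predicts this label if it exists, and predicts arbitrarily otherwise. Every mistake lowers the dimension, so $D_f(A)\le d$ for all $f\in\mathcal H$. Now apply Theorem 4 and Corollary 2.

Part (b) follows the standard argument of [4]. Let $k=2\lfloor L/d\rfloor+1$, and walk down a shattered tree of depth $d$. At each node, present its instance $k$ times, with labels drawn independently and uniformly from the two edge labels. Then follow the edge of the majority label.

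The learner's expected number of mistakes is at least $dk/2$. At each node, a hypothesis that agrees with the resulting path makes $(k-|S|)/2$ mistakes, where $S$ is a sum of $k$ random signs. Hence $L^*\le d(k-1)/2\le L$ always. By Hölder's inequality,

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{k/3}.$$

The expected regret is therefore at least $(d/2)\sqrt{k/3}$, and some fixed sequence does at least as badly. Finally, $k\ge(L+d)/(2d)$. ∎

Part (b) also shows that the additive term in Theorem 1 has the right order. Suppose a learner for $\mathcal H$ guarantees $\hat L\le a_\beta L^*+b$. Then $b\ge\sqrt{dL/24}-(a_\beta-1)L$ for every $L$. Maximizing over $L$ and using Eq. (2), we get

$$b\ge\frac d{96(a_\beta-1)}\ge\frac{\beta\,c_\beta\,d}{48}.$$

### 3.2 MARGINS

Our last application uses mistake bounds that vary from row to row. Let the instances lie in the unit ball of a Hilbert space, and let the labels be $\pm1$. For a vector $u$, let $L_u$ be the number of rounds on which $y_t\langle u,x_t\rangle<1$.

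**Corollary 6** *In this setting there is a learner whose expected number of mistakes is at most*

$$L_u+O\big(\|u\|\sqrt{L_u}+\|u\|^2\big),$$

*simultaneously for all $T$ and all $u$ with $\|u\|\ge1$.*

**Proof:** Let $f_u(x)$ be the sign of $\langle u,x\rangle$ when $|\langle u,x\rangle|\ge1$, and let it be undefined otherwise. The loss of this row is $L_u$. On lists consistent with $f_u$, the Perceptron algorithm makes at most $\|u\|^2$ mistakes [16]. Apply Theorem 4 with the Perceptron as base learner. ∎

The benchmark here counts margin errors, whatever their size, so it differs from the usual hinge loss. Ben-David, Pál and Shalev-Shwartz [4] gave a bound against margin errors, for a fixed margin, in which the regret grows as $\sqrt{T\ln T}$.

## 4 SUMMARY

The term $\ln n$ in the theorem of Freund and Schapire can be read as the mistake bound of one particular algorithm. We have shown that, in a zero-one game, the mistake bound of any algorithm can be used instead, up to a factor of ten. A learner for the case in which some strategy is perfect thus gives a learner for the general case with no logarithmic penalty.

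Two limitations remain. We have not determined the best constant, which lies between 1 and 10. Also, the pools kept by NW grow exponentially with the number of rounds, so it would be useful to identify games in which they can be represented compactly.

## A PROOF OF THEOREM 1

It suffices to treat pure columns. Indeed, for a fixed sequence of mixed strategies, we can draw each $j_t$ from $\mathbf Q_t$ independently, apply the bound for pure columns, and take expectations.

Fix columns $j_1,\dots,j_T$ and a row $i$ with $D=D_i(A)<\infty$. Write

$$\ell_t=\mathbf M(i,j_t)\in\{0,1\},\qquad L=\sum_t\ell_t,\qquad\sigma'=\ln\frac1{1-\sigma},$$

and define

$$f(\eta)=\frac{D\big(1+\ln(8\eta^2/\sigma)\big)+\sigma'L}{\eta},\qquad F(\eta)=\sum_{k=0}^\infty f(8^k\eta).$$

When $\sigma\le\eta^2$, every term of this series is nonnegative.

The pool of NEST depends on its helper only through the numbers $h_t$. We may therefore let these be arbitrary numbers in $[0,1]$, and define

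$$g_t=\frac\eta\lambda\,\bar z_t+\Big(1-\frac\eta\lambda\Big)h_t,\qquad\text{where }\bar z_t=\mathbf M(\bar{\mathbf Z}_t,j_t).$$

When $h_t$ is the loss of an actual helper, $g_t$ is the loss of the procedure's output.

**Lemma 7** *Let $0<\eta<1$ and $0<\sigma\le\eta^2$. For all sequences $\omega_t\in(0,1]$ and $h_t\in[0,1]$, procedure NEST($\eta$) satisfies*

$$\sum_t\omega_t(g_t-\ell_t)\le\eta\sum_t\omega_th_t(1-\ell_t)+F(\eta).$$

**Proof:** We bound the final total weight $W$ of the pool from above and below, and then use induction on the depth of the recursion.

*The upper bound on $W$.* Splitting preserves weight, so round $t$ multiplies the total by $1-\eta\omega_t(\bar z_t-h_t)$. Hence

$$\ln W\le-\eta\sum_t\omega_t(\bar z_t-h_t)=-\lambda\sum_t\omega_t(g_t-h_t).\tag{3}$$

*A random member.* The numbers $\omega'_t=\omega_t(1-\eta h_t)$ are the same for all members. Let $B_1,\dots,B_T$ be independent bits with

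$$\Pr[B_t=1]=p_t=q\,\omega'_t(1-\ell_t).$$

Follow the line of descent that appends $j_t$ exactly when $B_t=1$. Let $e_t$, $z_t$ and $\pi_t$ be the quantities of Figure 1 along this line, and let $g'_t$ be the loss of its inner copy, if any. These depend only on $B_1,\dots,B_{t-1}$.

The list built along this line is consistent with row $i$, and the loss of $A$ on that list is $\sum_tB_te_t$. This sum is therefore at most $D$. Taking expectations,

$$q\,\mathbb E\sum_t\omega'_te_t(1-\ell_t)\le D.\tag{4}$$

*The lower bound on $W$.* The final weight of the random member is

$$w(B)=\prod_t\big(1-\eta\omega_t(z_t-h_t)\big)\,\pi_t^{B_t}(1-\pi_t)^{1-B_t}.$$

Since $W\ge\mathbb E[w(B)/\Pr(B)]$, Jensen's inequality gives

$$\ln W\ge\mathbb E\sum_t\ln\big(1-\eta\omega_t(z_t-h_t)\big)-K,\qquad K=\mathbb E\sum_t\mathrm{kl}(p_t\|\pi_t),\tag{5}$$

where $\mathrm{kl}$ is the binary relative entropy. We estimate the two terms in turn, dropping the index $t$ within a round.

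For the first term, note that $1-\eta\omega(z-h)$ is a convex combination of $1-\eta$, $1+\eta$ and $1$. The coefficients of the first two are $\omega z(1-h)$ and $\omega h(1-z)$. Also,

$$(1-\eta)\lambda=\eta-\sum_{m\ge2}\frac{\eta^m}{m(m-1)}\le\eta-\frac{\eta^2}2\le\ln(1+\eta).$$

By concavity of the logarithm, then,

$$\begin{aligned}\ln\big(1-\eta\omega(z-h)\big)&\ge-\lambda\omega\big[z(1-h)-(1-\eta)h(1-z)\big]\\&=-\lambda\big[\omega'(z-\ell)+\omega(\ell-h)+\eta\omega h(1-\ell)\big].\end{aligned}\tag{6}$$

For the second term, put $\tau=\mu\lambda=\ln\frac{1-\sigma}{1-q}$. The pair $(p,\pi)$ is a convex combination of $(q(1-\ell),q)$, $(q(1-\ell),\sigma)$ and $(0,0)$, with coefficients $\omega'(1-e)$, $\omega'e$ and $1-\omega'$. Relative entropy is jointly convex. So if $\ell=0$,

$$\mathrm{kl}(p\|\pi)\le\omega'e\,\mathrm{kl}(q\|\sigma)=\omega'e\Big[q\ln\frac q\sigma-(1-q)\tau\Big],$$

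and if $\ell=1$,

$$\mathrm{kl}(p\|\pi)\le\omega'\Big[(1-e)\ln\frac1{1-q}+e\sigma'\Big]=\omega'\big[\sigma'+(1-e)\tau\big].$$

In both cases the right side equals

$$\omega'\Big[q\,e(1-\ell)\Big(\ln\frac q\sigma+\tau\Big)+\sigma'\ell-\tau(e-\ell)\Big].$$

Summing over rounds, and using Eq. (4), $q>\sigma$ and $\omega'_t\le1$, we obtain

$$K\le D\Big(\ln\frac q\sigma+\mu\lambda\Big)+\sigma'L-\mu\lambda\,\mathbb E\sum_t\omega'_t(e_t-\ell_t).\tag{7}$$

*Combining the bounds.* Let

$$R=\sum_t\omega_t(g_t-\ell_t)-\eta\sum_t\omega_th_t(1-\ell_t).$$

We must show that $R\le F(\eta)$. Eqs. (3), (5) and (6) give

$$R\le\mathbb E\sum_t\omega'_t(z_t-\ell_t)+\frac K\lambda.$$

Now substitute $z_t=\mu e_t+(1-\mu)g'_t$ and Eq. (7). The terms in $e_t-\ell_t$ cancel, leaving

$$R\le\frac{D\ln(q/\sigma)+\sigma'L}\lambda+\mu D+(1-\mu)\,\mathbb E\sum_t\omega'_t(g'_t-\ell_t).\tag{8}$$

The last term is absent when $\mu=1$.

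*The induction.* Suppose first that $\eta\ge1/8$, so that $\mu=1$. Since $\sigma\le\eta\le8\eta^2$,

$$q\le\eta\big(1+(1-\eta)\big)\le8\eta^2\exp(1-\eta).$$

Thus $\ln(q/\sigma)+\eta\le1+\ln(8\eta^2/\sigma)$. As $\lambda\ge\eta$, Eq. (8) gives $R\le f(\eta)\le F(\eta)$.

Suppose now that $\eta<1/8$, so that $q=8\eta^2$. For each outcome of the bits, the inner copy along the line of descent is a run of NEST($8\eta$) with importances $\omega'_t$ and helper losses $e_t$. Apply the induction hypothesis to each outcome, take expectations, and use Eq. (4):

$$\mathbb E\sum_t\omega'_t(g'_t-\ell_t)\le\frac{8\eta D}q+F(8\eta)=\frac D\eta+F(8\eta).$$

Since $\mu D+(1-\mu)D/\eta\le D/\eta$ and $\lambda\ge\eta$, Eq. (8) gives $R\le f(\eta)+F(8\eta)=F(\eta)$. ∎

We can now finish the proof of the theorem. At the outermost level we have $h_t=0$ and $\omega_t=1$, and the learner's loss on round $t$ is $\bar z_t=(\lambda/\eta)g_t$. Therefore

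$$\hat L=\frac\lambda\eta\,(L+R).\tag{9}$$

Recall that $\eta=\frac67\theta$, where $\theta=1-\beta$, and that $\sigma=\eta^2/16$. In particular, $\sigma'\le\sigma/(1-\sigma)\le\eta^2/15$.

We claim that

$$\frac\lambda\eta\Big(1+\frac\eta{12}\Big)\le a_\beta.\tag{10}$$

Expand both sides in powers of $\theta$. The right side is $\sum_{m\ge0}\theta^m/(m+1)$. On the left the constant term is 1, and for $m\ge1$ the coefficient of $\theta^m$ is

$$\Big(\frac67\Big)^m\Big(\frac1{m+1}+\frac1{12m}\Big)\le\Big(\frac67\Big)^m\cdot\frac76\cdot\frac1{m+1}\le\frac1{m+1}.$$

This proves Eq. (10).

If $\eta<1/8$, we use Lemma 7. Since $\sum_k8^{-k}=8/7$ and $\sum_kk8^{-k}=8/49$,

$$R\le F(\eta)=\frac D\eta\Big[\frac87(1+\ln128)+\frac8{49}\ln64\Big]+\frac{8\sigma'}{7\eta}L\le\frac{7.4D}\eta+\frac{\eta L}{12}.$$

Moreover $\lambda/\eta\le1/(1-\eta)\le8/7$. So Eqs. (9) and (10) give

$$\hat L\le a_\beta L+\frac87\cdot\frac76\cdot7.4\,c_\beta D\le a_\beta L+10c_\beta D.$$

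If $\eta\ge1/8$, we use Eq. (8) directly, with $\mu=1$. Together with Eq. (9) it gives

$$\hat L\le\frac{\lambda+\sigma'}\eta L+\frac D\eta\Big(\ln\frac q\sigma+\lambda\Big).$$

The coefficient of $L$ is at most $a_\beta$ by Eq. (10), because $\sigma'\le\lambda\eta/12$. Also $q/\sigma\le1+16/\eta\le129$ and $\lambda\le\ln7$. The second term is therefore at most $\frac76\ln(903)\,c_\beta D\le8c_\beta D$. This completes the proof of Theorem 1. ∎
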